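\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\Samp}{\mathbf{S}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lloc}{L_{\mathrm{loc}}}
\newcommand{\Ain}{\cA_{\mathrm{in}}}
\newcommand{\algname}[1]{{\small\sf #1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
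\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{Nonconvex SGD Is as Hard as Sampling: Minimax Rates for\\ General Smoothness Assumptions and Client and Data Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does it cost to find a point with $\E\norm{\nabla f}^2\le\eps$, where $f$ is an average of $n$ nonconvex functions? The answer depends on what is assumed about the components and on the price of reaching them, and it has been worked out for one model at a time. We prove a general answer: \emph{optimization is equivalent to estimating the mean of $n$ fixed vectors}. The equivalence holds up to logarithmic factors for all randomized algorithms, for assumptions expressed by arbitrary rotation-invariant seminorms of the component gradients, and for every subadditive cost of clients and data. For finite sums, the leading term of the complexity is $\widetilde\Theta(\Gamma\Delta/\eps)$, where $\Delta$ is the initial gap and $\Gamma$ is the largest product of an estimation error and the cost of achieving it. For quadratic assumptions, which include the usual smoothness and similarity constants, the lower bound loses only a universal constant. In this case linear nonadaptive samplings are optimal, and $\Gamma$ is given by a formula from linear algebra. With unit costs, one algorithm nearly attains all these rates without being told which assumptions hold. As applications, we find the optimal rate of client and data sampling up to a constant, and we show that under pairwise similarity the complexity is governed by the $k$-median costs of the data.
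\end{abstract}

\section{Introduction}
A stochastic gradient method must decide which data to read and how to combine what it has read. A good choice exploits the structure of the data and can improve the convergence rate polynomially. This paper determines how large the improvement can be, for a general description of that structure and over all algorithms.

\subsection{Stationary points of finite sums}
We study
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}
\end{equation}
with differentiable, possibly nonconvex components. A random point $\widehat x$ is \emph{$\eps$-stationary} if $\E\norm{\nabla f(\widehat x)}^2\le\eps$. We want the smallest worst-case cost of finding such a point, uniformly over the dimension. The cost may count component gradients, and it may also charge for contacting the clients that store them.

\subsection{Related work}
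{\bf Upper bounds and samplings.} \algname{SPIDER} \citep{fang} and \algname{PAGE} \citep{page} use $O(n+\sqrt n L_+\Delta/\eps)$ gradients, where $L_+$ is the mean-squared smoothness constant. Nonuniform samplings \citep{horvath} and clustered data \citep{zhao,allenzhu} are known to help stochastic methods. Our starting point is the work of \citet{tyurin}. They analyze \algname{PAGE} with general unbiased samplings, including compositions of client and data samplings, in terms of finer constants such as the Hessian variance $L_\pm$. Their theory gives a rate for a given sampling. It does not identify the best sampling or say whether another method could do better.

{\bf Lower bounds, one model at a time.} Tight lower bounds are known for one smooth function \citep{carmon}, for mean-squared smooth sums \citep{fang,zhougu,page}, and for stochastic oracles with bounded variance \citep{arjevani}. The closest result to ours is the recent bound $\Omega(n+\sqrt nL\Delta/\eps)$ of \citet{peng} for individually $L$-smooth components. They hide each link of a chain in the row average of a table of weakly biased signs. Each of these results designs and analyzes a hard distribution for one particular assumption.

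{\bf The missing converse.} That good mean estimators give good optimization methods is a familiar principle; see, for example, \citet{feldman}. We prove the converse for smooth nonconvex problems: a fast optimization method of any kind implies the existence of good mean estimators at every scale.

\subsection{Summary of contributions}
$\bullet$ We bound the complexity of \eqref{eq:problem} from both sides by the complexity of mean estimation (Theorem~\ref{thm:main}). Without a variance assumption, the rate is determined up to logarithms by one number $\Gamma$ (Theorem~\ref{thm:finite}).

\noindent$\bullet$ For quadratic assumptions we show that adaptive and nonlinear samplings give no advantage (Theorem~\ref{thm:linear}). To prove a lower bound against all randomized optimization methods, it then suffices to write down $n$ vectors whose mean is far from the span of any few of them.

\noindent$\bullet$ We give one algorithm whose leading term is nearly optimal for all quadratic smoothness assumptions simultaneously (Theorem~\ref{thm:universal}).

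\noindent$\bullet$ We evaluate the formula in the settings of Table~\ref{tbl}. In particular, we determine the optimal complexity of client and data sampling, which can be polynomially smaller than the bound of \citet{tyurin}.

\begin{table}[t]
\centering
\caption{The complexity is the cost of one full pass plus $\Gamma\Delta/\eps$, up to the factor in the last column.}
\label{tbl}
\small
\begin{tabular}{llll}
\toprule
Assumption & Order of $\Gamma$ & Section & Tight up to\\
\midrule
Any quadratic smoothness & $\max_b\,(b+1)\,e_1(b)$ & \ref{sec:linear} & $\log^2(2n)$\\
Pairwise similarity & $L+\max_b\sqrt b\,q_b$ & \ref{sec:metric} & $\log^2(2n)$\\
Data on a $k$-dimensional grid, $k\ge3$ & $n^{1/2-1/k}L$ & \ref{sec:metric} & constant\\
$p$-th moment smoothness, $1\le p<2$ & $n^{1/p}L$ & \ref{sec:heavy} & logarithms\\
Clients with local data & see \eqref{eq:fl} & \ref{sec:fl} & constant\\
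\bottomrule
\end{tabular}

\smallskip
{\scriptsize Notation: $e_1(b)$ is the distance defined in \eqref{eq:e}, and $q_b$ is the $b$-median cost of the data.}
\end{table}

\section{Assumptions}
A \emph{tuple} is a list $a=(a_1,\dots,a_n)$ of vectors in some $\R^D$, and $\bar a$ is its mean. We write $\nabla\ff(x):=(\nabla f_i(x))_{i=1}^n$. For a linear map $A$, let $Aa:=(Aa_i)_{i=1}^n$. For $u\in\R^n$ and a vector $v$, let $u\otimes v:=(u_iv)_{i=1}^n$. The letter $C$ denotes universal constants.

\subsection{A common form for smoothness and variance assumptions}
\begin{definition}
A \emph{gauge} $\cN$ is a seminorm on $(\R^D)^n$, given for every $D$, such that $\cN(Aa)\le\norm A\cN(a)$ for every linear map $A:\R^D\to\R^{D'}$. It is \emph{quadratic} if
$\cN(a)^2=\sup_{Q\in\mathcal Q}\sum_{i,j}Q_{ij}\inp{a_i}{a_j}$
for a bounded family $\mathcal Q$ of positive semidefinite matrices.
\end{definition}

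Examples of quadratic gauges are $\norm{\bar a}$, $\norm{a_i}$, $\norm{a_i-a_j}$, weighted standard deviations over any group of indices, and $(\frac1n\sum_i\norm{a_i}^p)^{1/p}$ for $p\ge2$. The last expression is also a gauge for $1\le p<2$. Several assumptions are imposed together by taking the maximum of their gauges. Fix two gauges $\cS$ and $\cV$.

\begin{assumption}\label{ass:gap}
$f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{ass:gauge}
$\cS(\nabla\ff(x)-\nabla\ff(y))\le\norm{x-y}$ and $\cV(\nabla\ff(x))\le1$ for all $x,y\in\R^d$.
\end{assumption}
\begin{assumption}\label{ass:model}
The gauge $\max\{\cS,\cV\}$ is a norm. The number $1/L_-:=\min\{\cS(u):u\in\R^n,\ \bar u=1\}$ is positive, and some minimizer $u$ has $\cV(u)=0$.
\end{assumption}

We fix this $u$ throughout. The map $A=\bar a^\top/\norm{\bar a}^2$ shows that
\begin{equation}\label{eq:mean}
\norm{\bar a}\le L_-\cS(a),
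\end{equation}
so $f$ is $L_-$-smooth. We always assume $L_-\Delta\ge2\eps$.

The finite-sum setting is $\cV=0$, and there Assumption~\ref{ass:model} says only that $\cS$ is a norm. Every combination of the constants $L_-$, $L_i$, $L_{+,w}$, $L_{\pm,w}$ and $L_{i,\pm}$ of \citet{tyurin} is expressed by a quadratic $\cS$. A variance bound corresponds to $\cV(a)^2=\frac1{n\varsigma^2}\sum_i\norm{a_i-\bar a}^2$. The condition $\cV(u)=0$ says that $\cV$ restricts the noise and leaves $f$ itself unrestricted.

\subsection{The cost of optimization and the cost of sampling}
Each set $I\subseteq[n]$ has a finite cost $c(I)$, with $c(\emptyset)=0$ and $c(I\cup I')\le c(I)+c(I')$. We choose the unit so that $c(I)\ge|I|$, and put $c_*:=c([n])$. The standard oracle model has \emph{unit costs} $c(I)=|I|$.

An algorithm works in rounds. In each round it chooses a nonempty set $I$ and one point for each $i\in I$. It pays $c(I)$ and receives the value and gradient of each $f_i$ at its point. All choices, including the output, may be randomized and may depend on the whole history.

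\begin{definition}
$\Opt$ is the smallest $N$ such that, for every $d$, some algorithm that never pays more than $N$ returns an $\eps$-stationary point of every instance satisfying Assumptions~\ref{ass:gap} and \ref{ass:gauge}.
\end{definition}

\begin{definition}
A \emph{sampling} $\Samp$ is any randomized procedure that reads sets of entries of a tuple $a$ in adaptive rounds, at the same prices, and outputs a vector $\Samp(a)$. For a set $\cA$ of tuples, $\Est(\cA,\sigma)$ is the smallest $b$ such that, in every dimension, some sampling that never pays more than $b$ satisfies $\E\norm{\Samp(a)-\bar a}^2\le\sigma^2$ for all $a\in\cA$. We say that such a sampling has \emph{error} at most $\sigma$ on $\cA$.
\end{definition}

Two kinds of sets will be used:
\[
\cA_h:=\{a:\cS(a)\le h,\ \cV(a)\le2\},\qquad
\Ain:=\{a:\cV(a)\le1,\ \norm{\bar a}^2\le2L_-\Delta\}.
\]
The first contains $\nabla\ff(x)-\nabla\ff(y)$ when $\norm{x-y}\le h$. The second contains $\nabla\ff(0)$.

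\section{A General Formula for the Complexity}
A descent path on which the gradient has norm $\sqrt\eps$ can have length $\Delta/\sqrt\eps$. Cut it into pieces of length $h$ and pay for one mean estimation on each piece. The most expensive choice of $h$ gives
\begin{equation}\label{eq:Phi}
\Phi(\sigma):=\sup_{0<h\le\Delta/\sqrt\eps}\ \frac{\Delta}{h\sqrt\eps}\,\Est(\cA_h,\sigma).
\end{equation}
Put $R:=\lceil6L_-\Delta/\eps\rceil$ and $J:=\lceil\log_2R\rceil$. Let $\kappa:=1$ if $\cS$ and $\cV$ are quadratic, and $\kappa:=\sqrt{\log(\Opt+L_-\Delta/\eps)}$ otherwise. Gradient descent gives $\Opt\le c_*R$, so $\kappa^2$ is at most logarithmic.

\begin{theorem}\label{thm:main}
For all gauges satisfying Assumption~\ref{ass:model} and all costs as above,
\[
\max\Big\{\Est(\Ain,\sqrt\eps),\ \frac1C\,\Phi\big(C\kappa\sqrt\eps\big)\Big\}
\ \le\ \Opt\ \le\
\Est\Big(\Ain,\frac{\sqrt\eps}4\Big)+2J\,\Phi\Big(\frac{\sqrt\eps}{28J}\Big).
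\]
The lower bound holds even if a query reveals all derivatives of $f_i$ at the query point.
\end{theorem}

The upper bound is attained by Algorithm~\ref{alg}, which replaces the two levels of \algname{PAGE} by one level for each dyadic scale. Nested and tree-based estimators of this kind go back to \citet{snvrg} and \citet{arora}.

\begin{algorithm}[t]
\caption{Gradient descent with one sampling for each scale}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samplings $\Samp_{\rm in},\Samp_0,\dots,\Samp_{J-1}$; scales $h_j=2^j\sqrt\eps/L_-$
\STATE $x^0=0$, \ $g^0=\Samp_{\rm in}(\nabla\ff(x^0))$
\FOR{$t=1,\dots,R-1$}
\STATE $x^t=x^{t-1}-g^{t-1}/(2L_-)$
\STATE Let $2^j$ be the largest power of two dividing $t$; set $s=t-2^j$ and $\tau=\max\{1,\norm{x^t-x^s}/h_j\}$
\STATE $g^t=g^s+\tau\,\Samp_j\big((\nabla\ff(x^t)-\nabla\ff(x^s))/\tau\big)$, using fresh randomness
\ENDFOR
\STATE \textbf{Output:} a uniformly random point among $x^0,\dots,x^{R-1}$
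\end{algorithmic}
\end{algorithm}

The main work is the lower bound. We place a hard estimation problem in each link of a chain, so that the next link becomes visible only near the mean of the current one. Two difficulties arise for general assumptions. First, an optimization method can test many guesses of the mean, while a sampling must commit to one. We handle this with a direct product of estimation problems. Second, the mean may be much larger than the error we care about, and then each link would use too much of the gap $\Delta$. We therefore use the chain only to obtain a sampling that \emph{halves} the current error, and we iterate that sampling.

\subsection{Finite sums}
When $\cV=0$, all the sets $\cA_h$ are multiples of $\cA_1$, and the formula reduces to the number
\[
\Gamma:=\sup_{\sigma>0}\ \sigma\,\Est(\cA_1,\sigma).
\]
\begin{theorem}\label{thm:finite}
Let $\cV=0$ and let the gauge $\cS$ be a norm. Then
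\[
\frac1C\Big(c_*+\frac{\Gamma\Delta}{\kappa\,\eps}\Big)\ \le\ \Opt\ \le\ c_*+C\log^2(2c_*)\,\frac{\Gamma\Delta}{\eps}.
\]
Suppose further that, for some $\Gamma',s_1,\dots,s_K>0$ and $\nu\in(0,1]$,
\begin{equation}\label{eq:peaks}
\sigma\,\Est(\cA_1,\sigma)\le\Gamma'\max_{k\le K}\min\{\sigma/s_k,\ s_k/\sigma\}^\nu\qquad\text{for all }\sigma>0.
\end{equation}
Then $\Opt\le c_*+C(K/\nu)^3\,\Gamma'\Delta/\eps$.
\end{theorem}
Thus, for a quadratic gauge, the bounds match up to a constant whenever a few scales dominate.

\subsection{\textit{Linear} samplings are optimal for quadratic assumptions}\label{sec:linear}
A \emph{linear} sampling draws a set $I$ and weights $(w_i)_{i\in I}$ before seeing any data, and returns $\sum_{i\in I}w_ia_i$. It need not be unbiased. Define
\begin{equation}\label{eq:e}
e_h(b):=\sup_{a\in\cA_h}\ \min_{c(I)\le b}\ \operatorname{dist}\big(\bar a,\ \operatorname{span}\{a_i:i\in I\}\big).
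\end{equation}
In \eqref{eq:e}, the set and the weights are chosen with full knowledge of $a$. The next theorem says that this knowledge has no value in the worst case.

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}
\item[(i)] If $\sigma<e_h(b)$, then $\Est(\cA_h,\sigma)>b$.
\item[(ii)] If $\cS$ and $\cV$ are quadratic and $\sigma>e_h(b)$, then one linear sampling, with finitely many outcomes and cost at most $b$, has error less than $\sigma$ on $\cA_h$ in all dimensions.
\end{enumerate}
In particular, for quadratic $\cS$, $\cV=0$ and unit costs,
\[
\Gamma=\max_{0\le b<n}\ (b+1)\sup_{\cS(a)\le1}\ \min_{|I|\le b}\ \operatorname{dist}\big(\bar a,\ \operatorname{span}\{a_i:i\in I\}\big).
\]
\end{theorem}
By contrast, \citet{heinrich} shows that adaptivity can help in scalar mean computation under mixed norms. This is why Theorem~\ref{thm:main} allows general samplings.

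\subsection{Unknown assumptions}
An instance satisfies many quadratic inequalities, and the user rarely knows them all. For the leading term, they need not be known.

\begin{theorem}\label{thm:universal}
Consider unit costs and $\cV=0$. There is an algorithm that is given only $n,\Delta,\eps$ and a smoothness constant $L\ge2\eps/\Delta$ of $f$, and that returns a point with $\norm{\nabla f(\widehat x)}^2\le\eps$ almost surely. For every quadratic norm $\cS$ for which the instance satisfies Assumption~\ref{ass:gauge}, its expected cost is at most
\[
C\log^2(2n)\,\frac{(L+\Gamma(\cS))\Delta}{\eps}+C_{\cS},
\]
where $C_\cS$ depends only on $n$ and $\cS$.
\end{theorem}

\subsection{\textit{Uniform} sampling and the known lower bounds}
As a check, we recover known rates from one tuple. Take unit costs and an integer $1\le b\le n/2$. Split $[n]$ into $2b$ groups with sizes between $n/(4b)$ and $n/b$. Give all members of group $k$ the vector $\ell v_k$, where the $v_k$ are orthonormal. Then $\norm{\bar a}\le\ell/\sqrt b$, and $\bar a$ is at distance at least $\ell/(4\sqrt b)$ from the span of any $b$ entries.

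If each $f_i$ is $L$-smooth, the choice $\ell=L$, $b=\lfloor n/2\rfloor$ gives $\Gamma=\Omega(\sqrt nL)$. This is the bound of \citet{peng}. Next, suppose that $\norm{\nabla f_i-\nabla f}\le\varsigma$ for all $i$, that $\eps$ is small, and that $n\ge\varsigma^2/\eps$. Take $\ell=\varsigma$ and $b$ a small multiple of $\varsigma^2/\eps$. If only $f$ is required to be $L$-smooth, the tuple lies in $\cA_h$ with $h=\varsigma/(L\sqrt b)$, and Theorem~\ref{thm:main} gives $\Omega(L\Delta\varsigma^2/\eps^2)$. If each $f_i$ must be $L$-smooth, we take $h=\varsigma/L$ and get $\Omega(L\Delta\varsigma/\eps^{3/2})$. These are the two rates of \citet{arjevani}.

\subsection{\textit{Stratified} sampling under pairwise similarity}\label{sec:metric}
Suppose that each $f_i$ is $L$-smooth and each $f_i-f_j$ is $\delta_{ij}$-smooth, where $\delta\le2L$ is a metric on $[n]$. The \emph{$b$-median cost} of $\delta$ is
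$q_b:=\min_{|I|=b}\frac1n\sum_{i=1}^n\min_{j\in I}\delta_{ij}$.

\begin{corollary}\label{cor:metric}
With unit costs, $\Gamma=\Theta\big(L+\max_{1\le b\le n}\sqrt b\,q_b\big)$ for every such metric. If $\delta_{ij}=L\norm{z_i-z_j}_\infty$ for distinct $z_1,\dots,z_n\in[0,1]^k$ and $k\ge3$, then
\[
\Opt=O\big(n+n^{1/2-1/k}L\Delta/\eps\big),
\]
and this is tight up to a universal constant when the points form a regular grid.
\end{corollary}
The corresponding sampling reads the cluster centers and corrects them by importance sampling, with probabilities proportional to the distance from the center.

\subsection{\textit{Truncated} sampling under heavy-tailed smoothness}\label{sec:heavy}
\begin{corollary}\label{cor:heavy}
Let $1\le p<2$ and assume $\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f_i(y)}^p\le L^p\norm{x-y}^p$. With unit costs, $\Gamma=\Theta(n^{1/p}L)$, and hence $\Opt=\widetilde\Theta(n+n^{1/p}L\Delta/\eps)$.
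\end{corollary}

\section{Optimal Client and Data Sampling: Application to Federated Learning}\label{sec:fl}
Let $G\ge2$ clients hold $m\ge2$ functions $f_{ij}$ each, so that $n=Gm$. A round costs $1$ for each gradient and $\zeta\ge0$ for each client it contacts. For $a_{ij}=\nabla f_{ij}(x)-\nabla f_{ij}(y)$ and $\bar a_i=\frac1m\sum_ja_{ij}$, assume
\[
\norm{\bar a}\le L_-\norm{x-y},\quad
\frac1G\sum_i\norm{\bar a_i-\bar a}^2\le L_\pm^2\norm{x-y}^2,\quad
\max_i\frac1m\sum_j\norm{a_{ij}-\bar a_i}^2\le\Lloc^2\norm{x-y}^2,
\]
where $0<L_\pm,\Lloc\le L_-$. These are the assumptions of \citet[Sec.~4.1]{tyurin} with a common bound on the local Hessian variances.

\begin{corollary}\label{cor:fl}
Up to universal constants, $\Opt=\Theta\big(G(\zeta+m)+\Gamma\Delta/\eps\big)$, where
\begin{equation}\label{eq:fl}
\Gamma=\Theta\Big((1+\zeta)\big(L_-+\sqrt G\,L_\pm\big)+\sqrt m\,\Lloc+\sqrt{Gm}\,\min\{\Lloc,\ \sqrt m\,L_\pm\}\Big).
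\end{equation}
\end{corollary}
For $\zeta=0$, the analysis of \citet[Sec.~4.1]{tyurin} gives a gradient count of order at least $\sqrt{Gm}\,\Lloc\Delta/\eps$. When $\Lloc=L_-$ and $L_\pm$ is small, the optimal leading term is smaller by a factor of $\sqrt G$. The gain comes from intermediate levels of Algorithm~\ref{alg}, which read all the data of a few clients.

\section{Limitations}
Logarithmic gaps remain in Theorem~\ref{thm:main} and in the first part of Theorem~\ref{thm:finite}. When $\cV\ne0$, they enter the accuracy argument of $\Phi$, so the two bounds are close only where the estimation costs do not jump. The lower bounds are worst-case over the dimension. A round contains no adaptive local steps. Finally, we count oracle cost only, and the algorithm of Theorem~\ref{thm:universal} is not computationally efficient.

\appendix

\section{Auxiliary Facts}\label{app:facts}
\begin{enumerate}
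\item\label{f:gauge} A gauge satisfies $\cN(u\otimes v)\le\norm v\cN(u)$. Let $\oplus$ denote entrywise concatenation. If $\cN(a^k)\le s$ for $k=1,\dots,M$, then $\cN(M^{-1/2}(a^1\oplus\dots\oplus a^M))\le\sqrt M s$ by the triangle inequality. For a quadratic gauge the bound is $s$, because Gram matrices add under concatenation.

\item\label{f:scale} If $s\ge1$ and $a\in\cA_{sh}$, then $a/s\in\cA_h$. Hence $\Est(\cA_{sh},s\sigma)\le\Est(\cA_h,\sigma)$. If $\cV=0$, then $\Est(\cA_h,\sigma)=\Est(\cA_1,\sigma/h)$.

\item\label{f:descent} If $f$ is $L_-$-smooth and $x'=x-g/(2L_-)$, then \citep[Lemma~2]{page}
\[
f(x')\le f(x)-\frac{\norm{\nabla f(x)}^2}{4L_-}-\frac{L_-}2\norm{x'-x}^2+\frac{\norm{g-\nabla f(x)}^2}{4L_-}.
\]

\item\label{f:majority} Suppose that each of $k$ independent estimates is within $\rho/6$ of a target with probability at least $3/4$. Select an estimate that is within $\rho/3$ of more than half of them, or any estimate if none is. By Hoeffding's inequality, the selected estimate is within $\rho/2$ of the target with probability at least $1-e^{-k/8}$. This device is due to \citet{ny}.

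\item\label{f:minimax} Let $X$ be a compact convex subset of a Euclidean space and $Y$ a convex set. If $\phi$ is affine in each argument and continuous in the first, then $\max_X\inf_Y\phi=\inf_Y\max_X\phi$ \citep{fan}.
\end{enumerate}

\section{Missing Proofs: The Upper Bound of Theorem~\ref{thm:main}}
\begin{lemma}\label{lem:upper}
If $\sigma_0,\dots,\sigma_{J-1}\ge0$ and $\sum_j\sigma_j\le\sqrt\eps/4$, then
\[
\Opt\le\Est(\Ain,\sqrt\eps/4)+2R\sum_{j=0}^{J-1}2^{-j}\,\Est(\cA_{h_j},\sigma_j).
\]
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg} with samplings that attain these values of $\Est$. Level $j$ is used at most $R/2^j$ times, and each round of $\Samp_j$ takes two rounds of the oracle. This gives the stated cost.

Let $\cE^t:=g^t-\nabla f(x^t)$. At a step $t$ of level $j$, put $s=t-2^j$ and $\xi^t:=\cE^t-\cE^s$. The input of $\Samp_j$ belongs to $\cA_{h_j}$, so
\[
\E\norm{\xi^t}^2\le\sigma_j^2\Big(1+\frac{\E\norm{x^t-x^s}^2}{h_j^2}\Big)
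\le\sigma_j^2\Big(1+\frac{2^j}{h_j^2}\sum_{k=s}^{t-1}\E\norm{x^{k+1}-x^k}^2\Big).
\]
By induction, all second moments are finite. Put $x^R:=x^{R-1}-g^{R-1}/(2L_-)$ and $W:=\sum_{t<R}\E\norm{x^{t+1}-x^t}^2$.

Unrolling the recursion gives $\cE^t=\cE^0+\sum_j\cE_j^t$. Here $\cE_j^t=0$ if bit $j$ of $t$ is zero. Otherwise $\cE_j^t=\xi^{t'}$, where $t'$ is $t$ with all bits below $j$ cleared. Each $\xi^{t'}$ of level $j$ occurs for at most $2^j$ values of $t$, and the intervals $[t'-2^j,t')$ of one level are disjoint. Therefore
\[
\sum_{t<R}\E\norm{\cE_j^t}^2\le\sigma_j^2\big(R+4^jW/h_j^2\big)=\sigma_j^2\big(R+L_-^2W/\eps\big).
\]
Since $\E\norm{\cE^0}^2\le\eps/16$, Minkowski's inequality gives $\sum_{t<R}\E\norm{\cE^t}^2\le(R\eps+L_-^2W)/4$. Summing Fact~\ref{f:descent} over $t$, we obtain
\[
\frac1{4L_-}\sum_{t<R}\E\norm{\nabla f(x^t)}^2+\frac{L_-W}2\le\Delta+\frac{R\eps}{16L_-}+\frac{L_-W}{16}.
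\]
Hence the output satisfies $\E\norm{\nabla f(\widehat x)}^2\le4L_-\Delta/R+\eps/4\le\eps$.
\end{proof}

Now take $\sigma_j=\sqrt\eps/(4J)$. We have $R\le7L_-\Delta/\eps$, so $h_j/7\le\Delta/\sqrt\eps$. By Fact~\ref{f:scale} and \eqref{eq:Phi},
\[
\Est(\cA_{h_j},\sigma_j)\le\Est(\cA_{h_j/7},\sigma_j/7)\le\frac{2^j\eps}{7L_-\Delta}\,\Phi\Big(\frac{\sqrt\eps}{28J}\Big).
\]
Substituting this into Lemma~\ref{lem:upper} proves the upper bound. \qed

\section{Missing Proofs: The Lower Bound of Theorem~\ref{thm:main}}
For $a\in\Ain$, the functions $f_i(x)=u_i\frac{L_-}2\norm x^2-\inp{a_i}x$ satisfy Assumptions~\ref{ass:gap} and \ref{ass:gauge}. A query to $f_i$ is answered by reading $a_i$, and $\nabla f(\widehat x)=L_-\widehat x-\bar a$. Thus $L_-\widehat x$ estimates $\bar a$, and $\Opt\ge\Est(\Ain,\sqrt\eps)$.

It remains to bound $\Phi$. Throughout this section, $r:=1/100$.

\subsection{A chain built from arbitrary tuples}
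The chain follows \citet{carmon}, and switching off all noise except at the last active link follows \citet{arjevani}. Placing each link in the mean of a table follows \citet{peng}. What we need in addition is a construction that accepts arbitrary tuples and respects every gauge.

\begin{lemma}\label{lem:chain}
There is a universal $C_0\ge1$ with the following property. Let $y^1,\dots,y^T$ be tuples in $\R^D$ whose means $\theta_1,\dots,\theta_T$ have norm at most $1$. Then there are $C^\infty$ functions $F_1,\dots,F_n$ of $x=(x_1,\dots,x_T)\in(\R^D)^T$, with average $F$, such that:
\begin{enumerate}
\item[(a)] $F(0)-\inf F\le6T$.
\item[(b)] $\norm{\nabla F(x)}>r/4$ whenever $\norm{x_T-\theta_T}>r$.
\item[(c)] For all $x,x'$,
\[
\cS(\nabla\FF(x)-\nabla\FF(x'))\le C_0\big(1/L_-+\max_t\cS(y^t)\big)\norm{x-x'},\qquad
\cV(\nabla\FF(x))\le C_0\max_t\cV(y^t).
\]
\item[(d)] For all $t$ and $i$ there is a function $F_i^{[t]}$, determined by $y^1,\dots,y^{t-1}$ and the single entry $y_i^t$, that equals $F_i$ on the open set $\{x:\norm{x_s-\theta_s}>r\text{ for all }s\ge t\}$.
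\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Fix a smooth function $\psi$ with $0\le\psi'\le1$ that is the identity on $[0,2]$ and constant on $[3,\infty)$. The map $\varpi(z):=\psi(\norm z)z/\norm z$ is the identity on the ball of radius $2$. It satisfies $\norm\varpi\le3$, $\norm{D\varpi}\le1$ and $\norm{D^2\varpi}\le C$ in every dimension.

Put $\alpha_0:=1$ and, for $1\le t\le T$,
\[
\alpha_t:=\varphi\Big(\frac{2\norm{x_t-\theta_t}}r\Big),\qquad
\beta_t:=\varphi\Big(\frac{\norm{x_t-\theta_t}}r\Big),\qquad
\chi_t:=\alpha_{t-1}\,\varphi\Big(2\sum_{s\ge t}\beta_s\Big).
\]
The first two derivatives of $\alpha_t$ and $\beta_t$ are bounded by universal constants. Define
\begin{align*}
F(x)&:=\sum_{t=1}^T\Big(\frac12\norm{x_t}^2-\alpha_{t-1}\big(3+\inp{\theta_t}{\varpi(x_t)}\big)\Big),\\
F_i(x)&:=u_iF(x)-\sum_{t=1}^T\chi_t\inp{y_i^t-u_i\theta_t}{\varpi(x_t)}.
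\end{align*}
Since $\bar u=1$, the average of the $F_i$ is $F$.

(a) We have $0\le3+\inp{\theta_t}{\varpi(x_t)}\le6$. Hence $F(0)\le0$ and $F\ge-6T$.

(b) Let $t$ be the first index with $\norm{x_t-\theta_t}>r/4$. Then $\alpha_{t-1}=1$, and
\[
\nabla_{x_t}F=x_t-D\varpi(x_t)^\top\theta_t-\big(3+\inp{\theta_{t+1}}{\varpi(x_{t+1})}\big)\nabla_{x_t}\alpha_t,
\]
where the last term is absent if $t=T$. The vector $-\nabla_{x_t}\alpha_t$ is a nonnegative multiple of $x_t-\theta_t$. If $\norm{x_t}\le2$, the gradient is therefore $x_t-\theta_t$ times a number that is at least $1$. If $\norm{x_t}>2$, then $\nabla\alpha_t=0$ and the gradient has norm greater than $1$.

(c) Each summand of $F$ has a bounded Hessian and involves two consecutive blocks, so $\norm{\nabla^2F}\le C$.

The function $B:=\sum_{s\ge t}\beta_s$ has a block diagonal Hessian, so $\norm{\nabla^2B}\le C$. As $B\ge0$, this implies $\norm{\nabla B}^2\le2CB$. The function $\varphi(2B)$ vanishes where $B\ge1/2$, so its first two derivatives are bounded independently of $T$. The same then holds for the map $P_t:=\chi_t\,\varpi(x_t)$.

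Near any given point $x$, all the $\chi_t$ except at most one vanish identically. To see this, let $k$ be the last index with $\norm{x_k-\theta_k}\le r/2$, or $k=0$ if there is none. For $t>k+1$, the factor $\alpha_{t-1}$ vanishes near $x$. For $t\le k$, we have $\sum_{s\ge t}\beta_s(x)\ge\beta_k(x)=1$, so the other factor of $\chi_t$ vanishes near $x$.

Consequently, near $x$ there is one index $t$ for which
\[
\nabla\FF=u\otimes\nabla F-(DP_t)^\top\big(y^t-u\otimes\theta_t\big).
\]
The gauge property and $\cV(u)=0$ give the bound on $\cV$. The derivative of this tuple in a unit direction $v$ is $u\otimes(\nabla^2F\,v)-A(y^t-u\otimes\theta_t)$, with $\norm A\le C$. Its $\cS$-value is at most $C(1/L_-+\cS(y^t))$. Integration along the segment from $x$ to $x'$ gives the bound on $\cS$.

(d) Define $F_i^{[t]}$ by replacing $\alpha_s$ and $\beta_s$ with $0$ for all $s\ge t$. This changes nothing on the stated set. Now $\chi_t=\alpha_{t-1}$, so $\theta_t$ cancels and the terms with index $t$ add up to
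\[
u_i\Big(\frac12\norm{x_t}^2-3\alpha_{t-1}\Big)-\alpha_{t-1}\inp{y_i^t}{\varpi(x_t)}.
\]
Each later index $s$ contributes $u_i\norm{x_s}^2/2$. The earlier terms depend only on $y^1,\dots,y^{t-1}$.
\end{proof}

\subsection{From a constant error to an exponentially small success probability}
The next lemma uses the supermartingale method from direct product theorems for decision trees \citep{shaltiel,drucker}.

\begin{lemma}\label{lem:product}
Let $a$ be a random tuple with finite support and $\norm{\bar a}\le1$. Suppose that every deterministic sampling of cost at most $b$ has $\E\norm{\Samp(a)-\bar a}^2\ge4r^2$. Let $y=M^{-1/2}(a^1\oplus\dots\oplus a^M)$, where the $a^k$ are independent copies of $a$. Then every sampling of cost at most $b$ satisfies
\[
\Pr\big(\norm{\Samp(y)-\bar y}\le r\big)\le e^{-Mr^2/4}.
\]
\end{lemma}
\begin{proof}
For one copy and an output $z$, define the loss $\ell:=\min\{1,\norm{z-\bar a}^2/4\}$. The projection of $z$ onto the unit ball has squared error at most $4\ell$, so $\E\ell\ge r^2$. Since $e^{-\ell}\le1-\ell/2$ on $[0,1]$, we get $\E e^{-\ell}\le e^{-r^2/2}$.

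For a history $H$ of rounds and answers on one copy, let $U(H)$ be the supremum of $\E[e^{-\ell}\mid H]$ over all continuations within the remaining budget. We have shown that $U(\emptyset)\le e^{-r^2/2}$.

Consider a sampling for $y$, which we may assume deterministic. Its history induces histories $H_1,\dots,H_M$ on the copies. Fixing this history fixes certain entries of each copy and imposes no other condition. Hence the copies are conditionally independent, and copy $k$ has the law of $a$ given $H_k$. The next round is an admissible continuation for each copy, so it does not increase the conditional mean of $U(H_k)$. By conditional independence, $\prod_kU(H_k)$ is a supermartingale.

Write the output as $M^{-1/2}(z_1,\dots,z_M)$, and let $\ell_k$ be the loss of $z_k$ on copy $k$. Given the final history, the conditional mean of $e^{-\sum_k\ell_k}$ is at most $\prod_kU(H_k)$. Thus $\E e^{-\sum_k\ell_k}\le e^{-Mr^2/2}$. The event $\norm{\Samp(y)-\bar y}\le r$ implies $\sum_k\ell_k\le Mr^2/4$, and Markov's inequality finishes the proof.
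\end{proof}

\subsection{An optimization method yields samplings for small means}
Set
\[
N:=\Opt,\qquad M:=\Big\lceil\frac4{r^2}\log\frac{2(N+1)L_-\Delta}\eps\Big\rceil,\qquad\lambda:=800\sqrt\eps.
\]
Let $\kappa_0:=1$ if both gauges are quadratic, and $\kappa_0:=\sqrt M$ otherwise. Note that $\kappa_0\le C\kappa$. Put
\[
\rho:=2C_0\kappa_0\lambda,\qquad b(h):=\frac{12\lambda hN}\Delta,\qquad
\cB_h:=\{a:\cS(a)\le2h,\ \cV(a)\le4,\ \norm{\bar a}\le2\rho\}.
\]

\begin{lemma}\label{lem:bayes}
Let $\rho/L_-\le h\le\Delta/(6\lambda)$. For every finitely supported distribution on $\cB_h$, in any fixed dimension, some deterministic sampling of cost at most $b(h)$ has $\E\norm{\Samp(a)-\bar a}^2\le(\rho/24)^2$.
\end{lemma}
\begin{proof}
Suppose that a distribution violates the claim, and write $b=b(h)$. Since $1/48\ge2r$, Lemma~\ref{lem:product} applies to $a/(2\rho)$. Let $y$ be the resulting random tuple. By Fact~\ref{f:gauge},
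\[
\norm{\bar y}\le1,\qquad\cS(y)\le\kappa_0h/\rho,\qquad\cV(y)\le2\kappa_0/\rho.
\]

{\bf The instance.} Let $T:=\lfloor\Delta/(6\lambda h)\rfloor$. Then $1\le T\le L_-\Delta/\eps$ and $Tb\ge N$. Apply Lemma~\ref{lem:chain} to independent copies $y^1,\dots,y^T$ of $y$, and set $f_i(x):=\lambda hF_i(x/h)$.

The initial gap is at most $6\lambda hT\le\Delta$. Since $1/L_-\le h/\rho$, part (c) bounds both constants in Assumption~\ref{ass:gauge} by $2C_0\kappa_0\lambda/\rho=1$. So the instance is always admissible. By part (b), $\norm{\nabla f(hx)}>2\sqrt\eps$ whenever $\norm{x_T-\theta_T}>r$. From now on we describe points in the coordinates of $F$.

{\bf An ideal run.} Take an algorithm that attains $\Opt=N$ and fix its random choices. We may assume that it respects its budget whatever answers it receives. Divide its rounds into consecutive \emph{phases}. A phase ends with the first round at which the total cost of that phase exceeds $b$. Each completed phase costs more than $b$, so fewer than $T$ phases are completed. Assign the output to the first uncompleted phase.

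In the \emph{ideal run}, the queries of phase $t$ are answered using $F_i^{[t]}$. Since $c(I)\ge|I|$, the run produces at most $N+1$ points, including the output. Let $\mathrm{Bad}(k,s)$ be the event that the $k$-th point $x$ belongs to a phase $t\le s$ and has $\norm{x_s-\theta_s}\le r$.

To bound its probability, fix all tuples except $y^s$. Simulate the ideal run until the $k$-th point is chosen, and abandon the simulation if it would first have to answer the last round of phase $s$. Phases before $s$ need no access to $y^s$. A round of phase $s$ with index set $I$ needs only the entries $(y_i^s)_{i\in I}$. The rounds of phase $s$ that we answer cost at most $b$ in total. This also covers points in the last round of that phase, because they are chosen before the round is answered.

The simulation, returning block $s$ of the $k$-th point, is therefore a sampling for $y^s$ of cost at most $b$. Lemma~\ref{lem:product} gives $\Pr(\mathrm{Bad}(k,s))\le e^{-Mr^2/4}$.

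{\bf Conclusion.} By the choice of $M$, all the events $\mathrm{Bad}(k,s)$ together have probability at most $(N+1)Te^{-Mr^2/4}\le1/2$. If none occurs, part (d) and induction over the rounds show that the real and ideal runs coincide. This remains true if all derivatives are revealed, since the set in (d) is open. The output then has $\norm{x_T-\theta_T}>r$.

Averaging also over the random choices of the algorithm, we get $\E\norm{\nabla f(\widehat x)}^2\ge2\eps$. This contradicts the guarantee of the algorithm on at least one of the finitely many instances.
\end{proof}

\begin{lemma}\label{lem:half}
Let $\rho/L_-\le h\le\Delta/(6\lambda)$. In every dimension there is a sampling of cost at most $b(h)$ such that $\Pr(\norm{\Samp(a)-\bar a}\le\rho/6)\ge3/4$ for all $a\in\cA_h$ with $\norm{\bar a}\le\rho$.
\end{lemma}
\begin{proof}
Fix the dimension. Seminorms on a finite-dimensional space are continuous. Hence rounding the entries to a fine enough grid maps each such $a$ into $\cB_h$ and moves its mean by at most $\rho/48$. The set $\cB_h$ is bounded by Assumption~\ref{ass:model}, so it contains finitely many grid tuples.

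Restrict the outputs to a finite $(\rho/48)$-net of the ball of radius $2\rho$. There are now finitely many deterministic samplings of cost at most $b(h)$ on the grid tuples. By Lemma~\ref{lem:bayes}, followed by projection onto the ball and rounding to the net, each distribution on grid tuples admits one with root mean squared error at most $\rho/24+\rho/48=\rho/16$.

By Fact~\ref{f:minimax}, a mixture of these samplings has error at most $\rho/16$ on every grid tuple. On the unrounded input its error is at most $\rho/16+\rho/48=\rho/12$. Markov's inequality gives the claim.
\end{proof}

\subsection{Removing the restriction on the mean}
\begin{lemma}\label{lem:iterate}
For $0<h\le\Delta/(6\lambda)$, we have $\Est(\cA_h,4\rho)\le68\,b(h)$.
\end{lemma}
\begin{proof}
Let $a\in\cA_h$, so that $\norm{\bar a}\le L_-h$ by \eqref{eq:mean}. If $L_-h\le\rho$, output $0$. Otherwise let $l_*\ge1$ be the least integer with $2^{l_*}\rho\ge L_-h$, and put $z_{l_*}=0$. For $l=l_*,\dots,1$, proceed as follows.
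\begin{enumerate}
\item Form $a':=2^{-l}(a-u\otimes z_l)$. Reading an entry of $a'$ requires only the same entry of $a$.
\item Apply Lemma~\ref{lem:half} with parameter $2^{1-l}h$ to $a'$, independently $17l$ times. Select an estimate as in Fact~\ref{f:majority}, and let $v_l$ be its projection onto the ball of radius $\rho$.
\item Let $z_{l-1}$ be the projection of $z_l+2^lv_l$ onto the ball of radius $L_-h$.
\end{enumerate}
Output $z_0$. The parameters are admissible because $\rho/L_-<2^{1-l}h\le h$. The cost is at most $\sum_{l\ge1}17l\,2^{1-l}b(h)=68\,b(h)$.

Since $\norm{z_l}\le L_-h$, we have $\cS(a')\le2^{1-l}h$ and $\cV(a')\le2$. If $\norm{z_l-\bar a}\le2^l\rho$, then the mean of $a'$ has norm at most $\rho$. In that case $\norm{z_{l-1}-\bar a}\le2^{l-1}\rho$, except with probability $e^{-17l/8}\le8^{-l}$.

If no step fails, the final error is at most $\rho$. Step $k$ never increases the error by more than $2^k\rho$. So if the first failure is at step $l$, the final error is at most $3\cdot2^l\rho$. The mean squared error is therefore at most $\rho^2+\sum_{l\ge1}8^{-l}\cdot9\cdot4^l\rho^2=10\rho^2$.
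\end{proof}

Finally, let $h\le\Delta/\sqrt\eps$. Then $h/4800\le\Delta/(6\lambda)$. Fact~\ref{f:scale} and Lemma~\ref{lem:iterate} give
\[
\Est(\cA_h,19200\rho)\le68\,b(h/4800)=136\,\frac{h\sqrt\eps}{\Delta}\,N.
\]
Thus $\Phi(19200\rho)\le136N$. Since $\Phi$ is nonincreasing and $\rho\le C\kappa\sqrt\eps$, Theorem~\ref{thm:main} follows. \qed

\section{Missing Proofs: Theorems \ref{thm:finite}, \ref{thm:linear} and \ref{thm:universal}}
\begin{proof}[Proof of Theorem~\ref{thm:finite}]
{\bf Lower bound.} We first show that $\Est(\Ain,\sqrt\eps)=c_*$. By subadditivity, a sampling of cost less than $c_*$ always leaves an entry unread. Take scalars $a_i=\theta+\tau(\gamma_i-\bar\gamma)$, where $\theta=\pm\sqrt{2L_-\Delta}$ and the $\gamma_i$ are independent standard Gaussians. These tuples lie in $\Ain$.

The laws of any $n-1$ entries under the two signs have total variation distance tending to $0$ as $\tau\to\infty$. The same holds for the output, as we see by splitting according to the smallest unread index. The mean squared error, averaged over the sign, is therefore at least $2L_-\Delta(1-o(1))>\eps$. Hence $\Opt\ge c_*$.

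Now fix $\sigma>0$ and let $h=C\kappa\sqrt\eps/\sigma$, with $C$ from Theorem~\ref{thm:main}. By Fact~\ref{f:scale},
\[
\frac\Delta{h\sqrt\eps}\Est(\cA_h,C\kappa\sqrt\eps)=\frac{\Delta}{C\kappa\eps}\,\sigma\,\Est(\cA_1,\sigma).
\]
If $h\le\Delta/\sqrt\eps$, the left side is at most $C\,\Opt$ by Theorem~\ref{thm:main}. Otherwise it is at most $c_*\le\Opt$. Taking the supremum over $\sigma$ proves the lower bound.

{\bf Upper bound.} The tuples $\pm L_-u$ belong to $\cA_1$, so $\Gamma\ge L_-$. In Lemma~\ref{lem:upper}, take $\sigma_j=0$ when $2^j\ge c_*$. These levels cost at most $4R$ in total. On each of the other $J'\le\log_2(2c_*)$ levels, take $\sigma_j=\sqrt\eps/(4J')$. Then $\Est(\cA_{h_j},\sigma_j)\le\Gamma h_j/\sigma_j$, so these levels cost at most $8R(J')^2\Gamma/L_-$.

{\bf Few dominant scales.} Write the right side of \eqref{eq:peaks} as $\Gamma'\omega(\sigma)$. Note that $\omega(p\sigma)\le\omega(\sigma)/p$ for $0<p\le1$. Put
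\[
\tau_j:=2^{-j-2}L_-,\qquad Z:=\sum_j\omega(\tau_j)^{1/3}\le CK/\nu,\qquad p_j:=\omega(\tau_j)^{1/3}/Z,
\]
and take $\sigma_j=p_j\sqrt\eps/4$.  Level $j$ costs at most
\[
2R\,2^{-j}\Est(\cA_1,p_j\tau_j)\le\frac{8R\Gamma'\omega(\tau_j)}{L_-p_j^2}.
\]
These terms add up to $8R\Gamma'Z^3/L_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(i) We use the classical fact that adaptivity does not help under a Gaussian prior \citep{traub}. Choose $a^\circ\in\cA_h$, say in $\R^{D_0}$, whose mean has distance at least $e>\sigma$ from the span of every set of entries of cost at most $b$. Choose $t<1$ with $t^2e>\sigma$.

Let $A$ be a $D\times D_0$ matrix with independent $N(0,t^2/D)$ entries, and put $a=Aa^\circ$. As $D\to\infty$, we have $\norm A\le1$, and hence $a\in\cA_h$, with probability tending to $1$.

Fix the random choices of a sampling of cost at most $b$. The set $I$ of all entries it reads has $c(I)\le b$. The event that this set equals a given $I$, and the output on that event, are determined by $(a_i)_{i\in I}$. Given these entries, $\bar a$ is an isotropic Gaussian with variance at least $t^2e^2/D$ in each coordinate. Among balls of a fixed radius, the one centered at its mean has the largest probability. Thus
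\[
\Pr\big(\norm{\Samp(a)-\bar a}\le t^2e\big)\le\Pr(\chi_D^2\le t^2D)\to0.
\]
For large $D$, the mean squared error on some tuple in $\cA_h$ is at least $t^4e^2(1-o(1))>\sigma^2$.

(ii) The Gram matrices of tuples in $\cA_h$ form a set $\mathcal K$, which is cut out of the positive semidefinite cone by linear inequalities. It is closed and convex, and it is bounded by Assumption~\ref{ass:model}. With $\mu=(1/n,\dots,1/n)$, a tuple with Gram matrix $K$ satisfies
\[
\Big\|\sum_iw_ia_i-\bar a\Big\|^2=(w-\mu)^\top K(w-\mu).
\]
Let $Y$ be the set of finitely supported distributions of pairs $(I,w)$ with $c(I)\le b$ and $w$ vanishing outside $I$. Fact~\ref{f:minimax} gives
\[
\inf_{\pi\in Y}\max_{K\in\mathcal K}\E_\pi(w-\mu)^\top K(w-\mu)=\max_{K\in\mathcal K}\inf_{(I,w)}(w-\mu)^\top K(w-\mu)=e_h(b)^2.
\]
This proves (ii).

For unit costs, (i) gives $\Gamma\ge(b+1)e_1(b)$. Conversely, (ii) shows that $\Est(\cA_1,\sigma)=b+1$ implies $\sigma\le e_1(b)$. This proves the formula for $\Gamma$.
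\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We learn the samplings by label-efficient exponential weights \citep{cesa}. Online learning of importance sampling probabilities appears in \citet{borsos}.

For each $1\le b<n$, fix a positive probability distribution $\pi_b^0$ on the rational vectors $w\in\R^n$ with at most $b$ nonzero entries. By Theorem~\ref{thm:linear} and a small perturbation of the weights, some finitely supported distribution $\pi_b^*$ on these vectors has error at most $2\Gamma/b$ on $\cA_1$. Choose $\Lambda\ge1$ such that $\pi_b^0(w)\ge e^{-\Lambda}$ on the support of $\pi_b^*$ for every $b$. Neither $\pi_b^*$ nor $\Lambda$ is known to the algorithm.

{\bf The algorithm.} In this proof, let $\eta=\sqrt\eps/(16L)$, $R=\lceil256L\Delta/\eps\rceil$ and $J=\log_2(2n)$. Run independent trials with $\beta=1,2,4,\dots$. A trial computes $g^0=\nabla f(0)$ and takes $R$ steps $x^{t+1}=x^t-\eta g^t/\norm{g^t}$ from $x^0=0$, staying in place if $g^t=0$. It then computes the full gradient at a uniformly random point among $x^0,\dots,x^{R-1}$. The algorithm stops if this gradient has norm at most $\sqrt\eps$.

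As in Algorithm~\ref{alg}, a step of level $j$ adds to $g^{t-2^j}$ an estimate of the mean of $a=\nabla\ff(x^t)-\nabla\ff(x^{t-2^j})$. Here $\norm{\bar a}\le B_j:=2^jL\eta$. Put $b=\beta2^j$. If $b\ge n$, compute $\bar a$ exactly.

Otherwise, level $j$ maintains a distribution $\pi$, initially $\pi_b^0$. Draw $w\sim\pi$ and use the projection $z(w)$ of $\sum_iw_ia_i$ onto the ball of radius $B_j$. Then, independently with probability $b/n$, read the whole tuple and update
\[
\pi(w)\propto\pi(w)e^{-\ell(w)},\qquad\ell(w):=\frac{\norm{z(w)-\bar a}}{2B_j}\in[0,1].
\]

{\bf The error of a trial.} Write $\pi(\ell)$ for the mean of $\ell$ under $\pi$. The logarithm of each normalizing constant is at most $-\pi(\ell)/2$. Telescoping over the updating steps of level $j$ gives
\[
\sum\pi_t(\ell_t)\le2\sum\pi_b^*(\ell_t)+2\Lambda.
\]
The decision to update is independent of $(\pi_t,\ell_t)$ and has probability at least $1/n$. Also $\pi_b^*(\ell_t)\le\Gamma/(Lb)$, because $\cS(a)\le2^j\eta$. Summing over \emph{all} steps of the level, we therefore get
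\[
\E\sum\pi_t(\ell_t)\le\frac{2R\Gamma}{2^jLb}+2n\Lambda.
\]
Each error of level $j$ enters at most $2^j$ of the vectors $\cE^t=g^t-\nabla f(x^t)$. There are at most $J$ inexact levels, and $2^j<n$ on each of them. Hence
\[
\frac1R\sum_{t<R}\E\norm{\cE^t}\le JL\eta\Big(\frac{4\Gamma}{L\beta}+\frac{4n^3\Lambda}R\Big).
\]
This is at most $L\eta$ if $\beta\ge8J\Gamma/L$ and $R\ge8Jn^3\Lambda$.

By smoothness, $f(x^{t+1})\le f(x^t)-\eta\norm{\nabla f(x^t)}+2\eta\norm{\cE^t}+L\eta^2/2$. Under the two conditions above, the tested point thus has expected gradient norm at most $\Delta/(\eta R)+5L\eta/2\le\sqrt\eps/4$. The trial succeeds with probability at least $3/4$.

{\bf The cost.} A trial has expected cost at most $2n+C\beta JR$. If $R\ge8Jn^3\Lambda$, summing the geometric series over trials gives expected cost $O(JR(1+J\Gamma/L))$, as required. Otherwise, every trial with $\beta\ge n$ is exact and succeeds with probability at least $3/4$. The expected cost is then $O(n(n+JR))=O(J^2n^4\Lambda)$, which we take as $C_\cS$.
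\end{proof}

\section{Derivations of the Rates for the Samplings}
Below, vectors $v_k$ with distinct indices are orthonormal.

\subsection{Pairwise similarity (Corollary~\ref{cor:metric})}
Here $L_-=L$, so $\Gamma\ge L$.

{\bf Upper bound.} Take $b$ optimal centers, and let $\pi(i)$ be a center nearest to $i$. If $q_b>0$, draw $i_1,\dots,i_b$ independently with probabilities $p_i=\delta_{i,\pi(i)}/(nq_b)$, and return
\[
\frac1n\sum_ia_{\pi(i)}+\frac1b\sum_{k=1}^b\frac{a_{i_k}-a_{\pi(i_k)}}{np_{i_k}}.
\]
This sampling is unbiased and reads at most $2b$ entries. Each random summand has norm at most $q_b$ on $\cA_1$. Hence $e_1(2b)\le q_b/\sqrt b$, which also holds if $q_b=0$. Since $e_1(1)\le e_1(0)\le L$, Theorem~\ref{thm:linear} gives $\Gamma\le C(L+\max_b\sqrt b\,q_b)$.

{\bf Lower bound.} We use the Voronoi bumps of \citet{creutzig}. For $2\le b\le n$, take an optimal set $I$ of $b$ centers. Define
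\[
\phi_k(i):=\frac12\Big(\min_{j\in I\setminus\{k\}}\delta_{ij}-\delta_{ik}\Big)_+,\qquad a_i:=\sum_{k\in I}\phi_k(i)v_k.
\]
The functions $\phi_k$ are $1$-Lipschitz, are bounded by $L$, and have disjoint supports. If $\phi_k(i)>0$ and $\phi_l(j)>0$ with $k\ne l$, then
\[
\phi_k(i)+\phi_l(j)\le\frac12(\delta_{il}-\delta_{ik}+\delta_{jk}-\delta_{jl})\le\delta_{ij}.
\]
Thus $a\in\cA_1$.

Deleting center $k$ increases the median cost by $\frac2n\sum_i\phi_k(i)$. So each of the $b$ coordinates of $\bar a$ is at least $(q_{b-1}-q_b)/2$. Any $\lfloor b/2\rfloor$ entries miss at least $b/2$ coordinates, and therefore
\[
\Gamma\ge\frac12\,(b/2)^{3/2}(q_{b-1}-q_b).
\]
Summing the resulting bounds on the differences and using $q_n=0$, we obtain $q_b\le C\Gamma/\sqrt b$ for every $b\ge1$.

{\bf Points in a cube.} Dividing the cube into $\lfloor b^{1/k}\rfloor^k$ equal cells gives $q_b\le2Lb^{-1/k}$. For $\sigma<L$, it follows that
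\[
\Est(\cA_1,\sigma)\le\min\{n,\ C(L/\sigma)^{2k/(k+2)}\}.
\]
The exponent is the classical one for randomized quadrature \citep{bakhvalov}. For $k\ge3$, condition \eqref{eq:peaks} holds with $K=1$, $s_1=Ln^{-1/2-1/k}$, $\nu=1/5$ and $\Gamma'=Cns_1$. On a regular grid with spacing $n^{-1/k}$ and $n\ge2$, we have $q_{\lfloor n/2\rfloor}\ge Ln^{-1/k}/2$. Theorem~\ref{thm:finite} now gives both claims. \qed

\subsection{Heavy-tailed smoothness (Corollary~\ref{cor:heavy})}
Average $b$ uniformly sampled entries, after replacing by $0$ those of norm greater than $\tau=Lb^{1/p}$. On $\cA_1$, the bias is at most $L^p\tau^{1-p}$ and the variance is at most $L^p\tau^{2-p}/b$. The error is therefore at most $\sqrt2Lb^{1/p-1}$. Reading nothing has error at most $L$, and reading all $n$ entries is exact. Hence $\Gamma\le Cn^{1/p}L$.

Conversely, let one uniformly random scalar entry equal $\pm n^{1/p}L$, with a random sign, and let the others be $0$. A sampling of cost at most $n/2$ misses this entry with probability at least $1/2$. Its error is thus at least $n^{1/p-1}L/\sqrt2$, and $\Gamma\ge n^{1/p}L/4$. \qed

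\subsection{Clients with local data (Corollary~\ref{cor:fl})}
{\bf Upper bound.} For $\sigma<L_-$, choose $k=\min\{G,\lceil2L_\pm^2/\sigma^2\rceil\}$ clients uniformly without replacement. From each, independently choose $\min\{m,\lceil2\Lloc^2/(k\sigma^2)\rceil\}$ entries without replacement, and average all chosen entries. Each of the two stages contributes variance at most $\sigma^2/2$. The cost is at most $(1+\zeta)k+\min\{mk,2\Lloc^2/\sigma^2\}$.

With $\ell:=\min\{\Lloc,\sqrt mL_\pm\}$, this gives
\[
\Est(\cA_1,\sigma)\le(1+\zeta)\Big(1+\min\Big\{G,\frac{2L_\pm^2}{\sigma^2}\Big\}\Big)
+\min\Big\{m,\frac{2\Lloc^2}{\sigma^2}\Big\}+\min\Big\{Gm,\frac{2\ell^2}{\sigma^2}\Big\}.
\]
For $\sigma\ge L_-$ the cost is $0$. For positive $A,B$ and $s=B/\sqrt A$, we have
\[
\sigma\min\{A,B^2/\sigma^2\}=\sqrt A\,B\min\{\sigma/s,s/\sigma\}.
\]
Hence \eqref{eq:peaks} holds with $K=4$, $\nu=1$, one of the scales equal to $L_-$, and $\Gamma'$ of the order stated in \eqref{eq:fl}.

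{\bf Lower bound.} Each tuple in the following table belongs to $\cA_1$. Its mean is at least the stated distance from the span of any set of entries that obeys the restriction.
\begin{center}
\begin{tabular}{llll}
\toprule
$a_{ij}$ & Restriction & Distance & Resulting bound on $\Gamma$\\
\midrule
$L_-v_1$ & no entry & $L_-$ & $(1+\zeta)L_-$\\
$L_\pm v_i$ & at most $G/2$ clients & $L_\pm/\sqrt{2G}$ & $\Omega((1+\zeta)\sqrt G\,L_\pm)$\\
$\Lloc v_j$ & at most $m/2$ entries & $\Lloc/\sqrt{2m}$ & $\Omega(\sqrt m\,\Lloc)$\\
$\ell\,v_{(i,j)}$ & at most $Gm/2$ entries & $\ell/\sqrt{2Gm}$ & $\Omega(\sqrt{Gm}\,\ell)$\\
\bottomrule
\end{tabular}
\end{center}
The last column follows from Theorem~\ref{thm:linear}(i), and it proves \eqref{eq:fl}. The gauge is quadratic and $c_*=G(\zeta+m)$, so Theorem~\ref{thm:finite} gives matching bounds on $\Opt$. \qed

\end{document}
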